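# Achieving $\epsilon^{-2-o(1)}$ Sample Complexity for Single-Timescale Momentum Frank–Wolfe on Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free convergence exponent of the stochastic Frank–Wolfe method with momentum. On a Euclidean ball, this method is normalized SGD with momentum and weight decay. Its best published dimension-free sample complexity on convex problems is $\epsilon^{-3}$, which requires smoothness and two separated timescales. We prove that on strongly convex sets, a *single-timescale, parameter-free* schedule reaches last-iterate error $\epsilon$ with $\epsilon^{-2-o(1)}$ samples, *without smoothness* and from every initial point. The same schedule attains the minimax exponent on all $\ell_r$ and Schatten-$r$ balls with $1<r<\infty$, and under heavy-tailed noise. Curvature of the set cannot be dropped: on polytopes, $\epsilon^{-3}$ is tight for every choice of stepsizes, momentum weights and batch sizes.

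The proof treats the iterate as an actor and the momentum as a critic, and resembles the coupled Lyapunov method of Hamza and Chen (2026). The critic need not track the gradient accurately. Instead, it dominates the actor's suboptimality on average between times at which the momentum is small, and we apply this cross-domination recursively across time scales.

## 1 Introduction

Many optimizers average their stochastic gradients, minimize the resulting linear function over a convex set, and move slightly toward the minimizer. This is the momentum Frank–Wolfe method (Ruszczyński, 1980; Mokhtari et al., 2020). On norm balls, it gives normalized SGD, Signum and Muon with weight decay (Kovalev, 2025; Pethick et al., 2025).

Projected SGD solves stochastic convex problems on a Euclidean ball with $\mathcal O(\epsilon^{-2})$ samples in every dimension, which is optimal (Nemirovski and Yudin, 1983). For momentum Frank–Wolfe, the dimension-free guarantee has remained $\epsilon^{-3}$, even for smooth objectives on that ball. The usual analysis asks the momentum to approximate the current gradient. With stepsize $\omega$ and averaging weight $\alpha$, the approximation error is of order $\omega/\alpha+\sqrt\alpha$. Since $\omega\gtrsim1/T$, this cannot fall below $T^{-1/3}$. Zhang et al. (2020) attribute the loss to the bias of the momentum and change the algorithm to remove it.

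Single-loop actor–critic has the same structure: a critic averages noisy observations, and an actor moves toward the greedy response to the critic. Hamza and Chen (2026) obtained $\tilde{\mathcal O}(\epsilon^{-2})$ sample complexity there on a single timescale. They assign a Lyapunov function to each component and let each drift absorb the other's error. Their result suggests a question outside reinforcement learning: *Is the dimension-free $\epsilon^{-3}$ bound inherent to momentum Frank–Wolfe, or can the unmodified method attain the optimal exponent?* We show that the answer depends on the curvature of the feasible set.

### 1.1 Main Contributions

- **Optimal Exponent on Curved Sets.** On a $q$-uniformly convex set, the last iterate has expected error $T^{-1/q+o(1)}$ (Theorem 1). The objective need only be convex, and the stochastic subgradients need only a moment of order $q/(q-1)$. It follows that alternating fictitious play converges at rate $T^{-1/2+o(1)}$ whenever one player's strategy set is strongly convex.

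- **Tightness of $\epsilon^{-3}$ on General Sets.** For every momentum schedule, there is a smooth problem on a polytope, with bounded stochastic gradients, on which the error is $\Omega(T^{-1/3})$ (Theorem 2).

- **Technical Contributions.** The actor and critic drifts cancel up to a term that is large only when the momentum is small. Between two such times, cross-domination forces the trajectory through a much better point. We use that point as the comparator for the same analysis on a shorter interval.

### 1.2 Related Literature

**Momentum with a Linear Minimization Oracle.** Mokhtari et al. (2020) prove the $T^{-1/3}$ rate for smooth convex objectives. Kovalev (2025) obtains the same exponent for star-convex objectives in general norms. Without smoothness, Muon can fail to converge on convex problems (Parshakova et al., 2026), whereas a smoothed orthogonalization admits stationarity guarantees (Li and Tsuchiya, 2026).

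**Optimal Rates by Other Algorithms.** Projection-free methods reach $\epsilon^{-2}$ through inner loops (Lan and Zhou, 2016) or variance reduction (Zhang et al., 2020). Mhammedi (2022) obtains near-optimal regret on strongly convex sets through a different reduction. Our results concern the plain momentum recursion.

| Work | Complexity | Plain momentum | Nonsmooth objective | Feasible set |
|---|---|---|---|---|
| Lan and Zhou (2016) | $\mathcal O(\epsilon^{-2})$ | no | no | any |
| Zhang et al. (2020) | $\mathcal O(\epsilon^{-2})$ | no | no | any |
| Mhammedi (2022) | $\tilde{\mathcal O}(\epsilon^{-2})$ | no | yes | strongly convex |
| Mokhtari et al. (2020) | $\mathcal O(\epsilon^{-3})$ | yes | no | any |
| Kovalev (2025) | $\tilde{\mathcal O}(\epsilon^{-3})$ | yes | no | ball |
| **Theorem 1** | $\epsilon^{-2-o(1)}$ | yes | yes | strongly convex |
| **Theorem 2** | $\Omega(\epsilon^{-3})$ | yes | holds even if smooth | polytope |

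*Table 1: Dimension-free sample complexity in the Euclidean setting.*

**Follow-the-Leader and Fictitious Play.** Follow-the-leader has small regret on curved sets if the average gradient stays away from zero (Huang et al., 2017; Kerdreux et al., 2021). We make no such assumption, since the momentum tends to be small near an interior minimizer. For fictitious play, Karlin's conjectured $T^{-1/2}$ rate fails on simplices under adversarial tie-breaking (Daskalakis and Pan, 2014). It holds for diagonal games with lexicographic tie-breaking (Abernethy et al., 2021).

**Lyapunov Methods.** The term cross-domination comes from Hamza and Chen (2026), who also pair actor and critic drifts. The sum of our two Lyapunov functions is a form of the energy that Chen et al. (2024) use for Lion. The certificate (4) below is standard in double averaging and anytime online-to-batch conversion (Nesterov and Shikhman, 2015; Cutkosky, 2019). Lemma 2 is a discrete analogue of the virial identity in mechanics.

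**In summary,** earlier dimension-free results either modify the method or stop at $\epsilon^{-3}$. We identify the exponent of the unmodified method on both strongly convex and general sets.

### 1.3 Preliminaries

We work in a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $\mathcal K$ be a compact convex set of diameter $D>0$, and let $f:\mathcal K\to\mathbb R$ be convex with a minimizer $x^*$.

Let $\mathcal F_t$ be the history through iteration $t$. At the query point $x_t$, the oracle returns a random vector $g_t$ whose mean $\bar g_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$ is a subgradient of $f$ at $x_t$. We write $\xi_t=g_t-\bar g_t$. All time intervals are intervals of integers.

## 2 Main Results

Section 2.1 describes the method, Section 2.2 states the guarantees, and Section 2.3 proves the upper bound. Appendix A contains the induction across time scales, and Appendix B proves the lower bound.

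### 2.1 Algorithm

> **Algorithm 1: Single-Timescale Momentum Frank–Wolfe**
>
> **Input:** any $x_1\in\mathcal K$. Set $d_0=0$, $\alpha_t=1/t$ and $\omega_t=1/(t+1)$.
>
> **For** $t=1,2,\dots$:
> 1. $d_t=(1-\alpha_t)d_{t-1}+\alpha_tg_t$  ▷ Critic
> 2. Choose $v_t\in\arg\min_{v\in\mathcal K}\langle d_t,v\rangle$, breaking ties arbitrarily.
> 3. $x_{t+1}=(1-\omega_t)x_t+\omega_tv_t$  ▷ Actor

This is the recursion of Mokhtari et al. (2020), who take $\alpha_t\asymp t^{-2/3}$. Only the schedule differs. On the Euclidean ball of radius $R$, the actor update for $d_t\neq0$ is
$$x_{t+1}=(1-\omega_t)x_t-\omega_tR\,d_t/\|d_t\|_2 ,$$
which is normalized SGD with momentum and weight decay.

### 2.2 Convergence Rates

**Assumption 1.** There are $q\in[2,\infty)$ and $\mu,G>0$ such that, with $p=q/(q-1)\in(1,2]$:

1. For all $x,y\in\mathcal K$, the set $\mathcal K$ contains the ball with center $(x+y)/2$ and radius $\mu D(\|x-y\|/D)^q$.
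2. $\mathbb E[\|g_t\|_*^p\mid\mathcal F_{t-1}]\le G^p$ for all $t$.

**Remark.** Part 1 is $q$-uniform convexity, and $q=2$ is strong convexity. Euclidean balls satisfy it with $q=2$ and $\mu=1/4$. For $1<r<\infty$, the $\ell_r$ and Schatten-$r$ balls satisfy it with $q=\max\{r,2\}$ and with $\mu$ depending only on $r$ (Ball et al., 1994). Part 1 remains true when $q$ is increased, so heavier-tailed noise is covered by taking a larger $q$.

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumption 1, Algorithm 1 satisfies for all $T\ge3$*
$$\mathbb Ef(x_T)-f(x^*)\le\frac{GD}{\mu^3\,T^{1/q}}\exp\Big(C\sqrt{\log T\log\log T}\Big).$$

The bound does not involve the dimension, and the algorithm does not use $G$, $\mu$, $q$ or $T$.

The exponent is optimal. On high-dimensional $\ell_r$ balls, no stochastic first-order method improves on $T^{-1/\max\{r,2\}}$, and diagonal matrices transfer this to Schatten balls. With only $p$-th moments, no method improves on $T^{-(1-1/p)}$ (Nemirovski and Yudin, 1983; Vural et al., 2022).

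**Corollary 1.** *For fixed $q$ and $\mu$, Algorithm 1 reaches expected error $\epsilon$ with $(GD/\epsilon)^{q+o(1)}$ samples. In particular, normalized SGD with momentum and weight decay needs $(GD/\epsilon)^{2+o(1)}$ samples under a second-moment bound.*

Smooth objectives with gradient variance at most $\sigma^2$ are included, with $G^2=\sigma^2+\max_{\mathcal K}\|\nabla f\|_2^2$.

Now consider the zero-sum game with payoff $\langle y,x\rangle$, where $x\in\mathcal K$ and $y$ lies in a compact set $\mathcal Y$ with $\|y\|_*\le G$. Take $f(x)=\max_{y\in\mathcal Y}\langle y,x\rangle$, and let $g_t$ be a best response to $x_t$. Then $x_t$ and $d_t$ are the players' empirical averages, and Algorithm 1 is alternating fictitious play.

**Corollary 2.** *If $\mathcal K$ satisfies Assumption 1(1), then under any tie-breaking rule the duality gap*
$$\max_{y\in\mathcal Y}\langle y,x_T\rangle-\min_{x\in\mathcal K}\langle d_T,x\rangle$$
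*obeys the bound of Theorem 1.*

We state the lower bound for a wider class of methods. A *linear momentum method* runs $N$ iterations from $x_1=0$. At iteration $t$, it averages $m_t\ge1$ oracle calls at $x_t$ to form $\hat g_t$ and sets
$$d_t=\sum_{s\le t}a_{s,t}\hat g_s.$$
It then performs Steps 2 and 3 of Algorithm 1. The batch sizes $m_t$, stepsizes $\omega_t\in(0,1]$ and real weights $a_{s,t}$ are arbitrary and deterministic, with $a_{t,t}\ne0$. The class includes Nesterov-type momentum and growing minibatches.

**Theorem 2.** *For every linear momentum method using $T=\sum_tm_t$ samples, there is a Euclidean instance consisting of*

- *a polytope of diameter at most $3$, with ties in Step 2 broken by least norm,*
- *a convex objective with $1$-Lipschitz gradient, and*
- *an unbiased oracle $g(x,z)$ with i.i.d. seeds $z$ and $\|g\|_2\le2$,*

*on which $\mathbb Ef(x_{N+1})-f(x^*)\ge T^{-1/3}/3000$.*

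Thus the $T^{-1/3}$ rate of Mokhtari et al. (2020) is tight over general convex sets.

### 2.3 Proof of Theorem 1

Rescaling the norm and the objective does not change the iterates, so we take $G=D=1$. Then $\|\bar g_t\|_*\le1$. Also $\mu\le1/2$, because $\mathcal K$ contains a ball of radius $\mu$. Write $S_t=td_t=\sum_{s\le t}g_s$. The actor update gives
$$x_{t+1}-x_t=\frac{v_t-x_t}{t+1}=\frac{v_t-x_{t+1}}{t}.\tag{1}$$

#### 2.3.1 Analysis of the Actor

For a comparator $z\in\mathcal K$, the actor's Lyapunov function is $V_t(z)=f(x_t)-f(z)$. We keep $z$ free because the proof changes comparator at every scale.

**Proposition 1.** *For each $t\ge1$ there is $c_t\ge0$, not depending on $z$, such that*
$$V_{t+1}(z)=V_t(z)-\frac{\langle\bar g_{t+1},x_{t+1}-v_t\rangle+c_t}{t}.$$

*Proof.* Convexity gives $f(x_{t+1})-f(x_t)\le\langle\bar g_{t+1},x_{t+1}-x_t\rangle$. Apply (1), and let $c_t/t$ be the slack. ∎

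#### 2.3.2 Analysis of the Critic

For $t\ge2$, the critic's Lyapunov function is its Frank–Wolfe gap,
$$W_t=\frac{\langle S_t,x_t-v_t\rangle}{t-1}\ge0 .$$
Curvature enters through a standard stability estimate (cf. Huang et al., 2017; Kerdreux et al., 2021).

**Lemma 1.** *Let $v$ and $v'$ minimize $\langle S,\cdot\rangle$ and $\langle S+g,\cdot\rangle$ over $\mathcal K$, respectively. Then*
$$0\le\langle S+g,v-v'\rangle\le\min\Big\{\|g\|_*,\ \frac{\|g\|_*^p}{\mu\|S\|_*^{p-1}}\Big\},$$
*where the second entry is omitted if $S=0$.*

*Proof.* The lower bound is the optimality of $v'$. Let $\delta=\|v-v'\|\le1$. Comparing $v$ with the ball of radius $\mu\delta^q$ around $(v+v')/2$ gives the first inequality in
$$2\mu\|S\|_*\delta^q\le\langle S,v'-v\rangle\le\langle g,v-v'\rangle\le\|g\|_*\delta.$$
Hence $\delta\le(\|g\|_*/(2\mu\|S\|_*))^{p-1}$, since $1/(q-1)=p-1$. The claim follows from $\langle S+g,v-v'\rangle\le\|g\|_*\delta$ and $(2\mu)^{1-p}\le1/\mu$. ∎

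Define the cost of switching from $v_t$ to $v_{t+1}$, its conditional mean, and a noise term:
$$b_t=\langle S_{t+1},v_t-v_{t+1}\rangle,\qquad \bar b_t=\mathbb E[b_t\mid\mathcal F_t],\qquad \zeta_t=\langle\xi_{t+1},x_{t+1}-v_t\rangle+b_t-\bar b_t.$$
Lemma 1 gives
$$0\le\bar b_t\le\min\big\{1,\ \mu^{-1}\|S_t\|_*^{1-p}\big\}.\tag{2}$$
Conditionally on $\mathcal F_t$, both $\xi_{t+1}$ and $\zeta_t$ have mean zero. Their conditional $L^p$ norms are at most $2$ and $4$, respectively.

**Proposition 2.** *For all $t\ge2$,*
$$W_{t+1}=(1-2\omega_t)W_t+\frac{\langle\bar g_{t+1},x_{t+1}-v_t\rangle+\bar b_t+\zeta_t}{t}.$$

*Proof.* Since $x_{t+1}-v_t=\frac t{t+1}(x_t-v_t)$,
$$tW_{t+1}=\langle S_{t+1},x_{t+1}-v_t\rangle+b_t=\frac{t(t-1)}{t+1}W_t+\langle g_{t+1},x_{t+1}-v_t\rangle+b_t.$$
Divide by $t$. ∎

#### 2.3.3 Cross Domination

The inner products in Propositions 1 and 2 cancel when the drifts are added:
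$$V_{t+1}(z)+W_{t+1}=V_t(z)+W_t-2\omega_tW_t+\frac{\bar b_t-c_t+\zeta_t}{t}.\tag{3}$$
We call $\bar b_t-c_t$ the *net input* at step $t$. It controls the optimization error through the certificate
$$\Gamma_t=tf(x_t)-\sum_{s\le t}\big[f(x_s)+\langle g_s,v_t-x_s\rangle\big].\tag{4}$$
Indeed, optimality of $v_T$ and convexity give
$$TV_T(x^*)\le\Gamma_T+\sum_{s\le T}\langle\xi_s,x^*-x_s\rangle.$$
Direct subtraction gives
$$\Gamma_{t+1}-\Gamma_t=t\big(f(x_{t+1})-f(x_t)\big)+\langle g_{t+1},x_{t+1}-v_t\rangle+b_t=\bar b_t-c_t+\zeta_t.$$
Since $\mathbb E\Gamma_1\le1$, we obtain
$$T\,\mathbb EV_T(x^*)\le\mathbb E\Gamma_T\le1+\mathbb E\sum_{t=1}^{T-1}(\bar b_t-c_t).\tag{5}$$

By (2), the net input can be large only when $S_t$ is small. The next lemma is strongest at exactly those times. It says that between two of them, the critic's Lyapunov function dominates the actor's on average.

**Lemma 2 (Cross domination).** *For all $1\le s<t$ and $z\in\mathcal K$,*
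$$\sum_{u=s+1}^t\big(V_u(z)-W_u\big)\le\langle S_t,x_{t+1}-z\rangle-\langle S_s,x_{s+1}-z\rangle-\sum_{u=s+1}^t\langle\xi_u,x_u-z\rangle.$$

*Proof.* By (1) and convexity,
$$\begin{aligned}\langle S_u,x_{u+1}-z\rangle-\langle S_{u-1},x_u-z\rangle&=\langle g_u,x_u-z\rangle-\tfrac{u-1}{u+1}W_u\\&\ge V_u(z)-W_u+\langle\xi_u,x_u-z\rangle.\end{aligned}$$
Sum over $u$. ∎

Since (2) and (5) give $\mathbb E\Gamma_T\le T$, we may assume $T>64$. Divide $[64,T]$ into *epochs* $[n_i,n_{i+1}]$, where
$$n_0=64,\qquad n_{i+1}=\min\{n_i+\lfloor n_i/64\rfloor,\ T\}.$$
For $s\le t$ in the epoch starting at $n$, define
$$P(s,t)=\sum_{u=s}^{t-1}\frac nu(\bar b_u-c_u).$$

**Proposition 3.** *There is an absolute constant $C_0$ such that, with probability at least $1-1/T$, all $s<t$ in a common epoch satisfy*
$$P(s,t)\le\Theta\,(t-s)^{1/p},\qquad\text{where }\ \Theta=\mu^{-3}\exp\big(C_0\sqrt{\log T\log\log T}\big).$$

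The full proof is in Appendix A. The idea is as follows. If the net input is large, then (3) gives a stretch of time on which $V_u(z)+W_u$ stays near its maximum. Between two well-separated times with small $S_u$, Lemma 2 supplies an iterate $x_j$ at which $V_j(z)$ is at most about half of that maximum. Replacing $z$ by $x_j$ keeps a constant fraction of the coupled Lyapunov function while bringing the comparator close. This allows an induction on the length of the interval.

*Proof of Theorem 1.* On the event of Proposition 3, each epoch $[n,n']$ satisfies
$$\sum_{u=n}^{n'-1}(\bar b_u-c_u)=P(n,n')+\frac1n\sum_{s=n+1}^{n'-1}P(s,n')\le2\Theta n^{1/p}.$$
Successive starting points grow by a factor of at least $129/128$, and $1/p\ge1/2$. The sum over epochs is therefore at most $C_1\Theta T^{1/p}$ for an absolute constant $C_1$.

The first $63$ steps contribute at most $63$. Off the event, the whole sum is at most $T$ by (2). Thus (5) gives
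$$T\,\mathbb EV_T(x^*)\le\mathbb E\Gamma_T\le65+C_1\Theta T^{1/p}.$$
Divide by $T$, use $1-1/p=1/q$, and undo the normalization. ∎

Corollary 1 is immediate. In the setting of Corollary 2, each trajectory is a deterministic run with $f(x_s)=\langle g_s,x_s\rangle$. Hence $\Gamma_T/T$ equals the duality gap, and the bound on $\Gamma_T$ proves the claim.

## 3 Conclusion

The dimension-free sample complexity of momentum Frank–Wolfe has exponent $2$ on strongly convex sets and exponent $3$ for smooth problems on general sets. In the first case, neither smoothness nor a faster critic is needed.

Two questions remain. The factor $\exp(C\sqrt{\log T\log\log T})$ is large, so Theorem 1 identifies the exponent but is not a practical numerical bound. We do not know whether this factor can be made polylogarithmic. Also, the $\ell_\infty$ and spectral balls of Signum and Muon are not uniformly convex, and neither theorem determines the rate on those particular sets.

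## Appendix A: Proof of Proposition 3

Every interval below lies in one epoch, whose starting point is denoted by $n$. Its length is thus at most $n/64$, and $n\|x_{u+1}-x_u\|\le1$ on it.

### A.1 Analysis of the Noise

Set $\Lambda=32/\mu^2$ and $J=\lceil3\log_2T\rceil$. For an integer $\tau\ge1$, call $[s,t]$ *$\tau$-quiet* if $t-s\le\tau$ and
$$X(s',t'):=\Big\|\sum_{u=s'}^{t'-1}\xi_{u+1}\Big\|_*+\Big|\sum_{u=s'}^{t'-1}\frac nu\zeta_u\Big|\le\Lambda\tau^{1/p}\qquad\text{for all }s\le s'\le t'\le t.$$

**Lemma 3.** *With probability at least $1-1/T$, every interval of length $\tau\ge1$ in every epoch is a concatenation of at most $2J$ pieces, each of which is $\tau$-quiet or a single step.*

*Proof.* Let $x^\circ$ be the center of a ball of radius $\mu$ inside $\mathcal K$, and set $\psi(M)=\max_{v\in\mathcal K}\langle M,x^\circ-v\rangle$. Then $\psi$ is $1$-Lipschitz and $\mu\|M\|_*\le\psi(M)\le\|M\|_*$. If $v$ and $v'$ are the maximizers for $M$ and $M+Y$, then
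$$\psi(M+Y)-\psi(M)=\langle Y,x^\circ-v\rangle+\langle M+Y,v-v'\rangle.$$
For $a\ge0$ and $a+\delta\ge0$, we have $(a+\delta)^p\le a^p+pa^{p-1}\delta+|\delta|^p$. Together with Lemma 1, this yields
$$\psi(M+Y)^p\le\psi(M)^p+p\,\psi(M)^{p-1}\langle Y,x^\circ-v\rangle+\frac3\mu\|Y\|_*^p.$$

Apply this along a sum of at most $\tau$ consecutive terms $\xi_{u+1}$. The middle term has conditional mean zero, so the sum has $L^p$ norm at most $6\tau^{1/p}/\mu^2$.

For the scalar sum, use the von Bahr–Esseen inequality: real martingale differences satisfy $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$. This bounds the $L^p$ norm by $8\tau^{1/p}\le2\tau^{1/p}/\mu^2$.

Hence, over at most $\tau$ steps, $X(s',\cdot)$ is a nonnegative submartingale with expectation at most $\Lambda\tau^{1/p}/4$. By Doob's inequality, it exceeds $\Lambda\tau^{1/p}/2$ with probability at most $1/2$. The same holds conditionally when $s'$ is a stopping time.

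Fix $[s,t]$ of length $\tau$. Let $s_0=s$, and let $s_{i+1}$ be the first $u\in(s_i,t]$ with $X(s_i,u)>\Lambda\tau^{1/p}/2$, if one exists. Then $s_J$ exists with probability at most $2^{-J}\le T^{-3}$.

By the triangle inequality, each $[s_i,s_{i+1}-1]$ is $\tau$-quiet, and so is the interval from the last $s_i$ to $t$. The remaining pieces are single steps. A union bound over at most $T^2$ intervals completes the proof. ∎

### A.2 Solving the Recursion

The rest of the argument is deterministic on the event of Lemma 3. Define the rescaled coupled Lyapunov function
$$E_u(z)=n\big(V_u(z)+W_u\big).$$
Summing (3) gives
$$E_u(z)=E_s(z)+P(s,u)-\sum_{w=s}^{u-1}\frac{2nW_w}{w+1}+\sum_{w=s}^{u-1}\frac nw\zeta_w.\tag{6}$$

Fix an integer $B\ge2$ and set
$$\varphi_k=(384J)^k\,(32\Lambda B)^p/\mu.$$
We prove the following two statements by induction.

**$(\mathrm A_k)$, for $k\ge0$.** *Suppose $0<t-s\le B^k$, $z\in\mathcal K$, and $E_u(z)\ge h>0$ for all $u\in[s,t]$. Then*
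$$P(s,t)\le\varphi_k\,h^{1-p}\max\{t-s,\ n\|x_s-z\|\}.$$

**$(\mathrm Q_k)$, for $k\ge1$.** *Suppose $[s,t]$ is $\tau$-quiet with $\tau\le B^k$, $z\in\mathcal K$, $E_s(z)\ge0$, and $\Delta:=P(s,t)>0$. Then*
$$\Delta\big(\Delta+E_s(z)\big)^{p-1}\le96\,\varphi_{k-1}\max\{\tau,\ n\|x_s-z\|\}.$$

**Proof of $(\mathrm A_0)$.** Let $\rho=\max\{1,n\|x_s-z\|\}$. The subgradient inequality and $n/(s-1)\le2$ give
$$h\le E_s(z)\le\rho+2\|S_s\|_*.$$
By (2),
$$P(s,s+1)\,h^{p-1}\le\bar b_sh^{p-1}\le\rho^{p-1}+2/\mu\le\varphi_0\rho.$$

**Proof that $(\mathrm Q_k)$ implies $(\mathrm A_k)$.** Let $\rho=\max\{t-s,n\|x_s-z\|\}$, and split $[s,t]$ as in Lemma 3. Each piece starts at a time $s'$ with $E_{s'}(z)\ge h$ and $n\|x_{s'}-z\|\le2\rho$. By $(\mathrm Q_k)$ or $(\mathrm A_0)$, it contributes at most $192\varphi_{k-1}\rho h^{1-p}$. There are at most $2J$ pieces, and $384J\varphi_{k-1}=\varphi_k$.

**Proof that $(\mathrm A_{k-1})$ implies $(\mathrm Q_k)$.**

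*Step 1: Reductions.* If $\rho=n\|x_s-z\|>\tau$, put $\lambda=\tau/\rho$ and $z'=x_s+\lambda(z-x_s)$. Convexity and $W_s\ge0$ give $E_s(z')\ge\lambda E_s(z)$. Therefore
$$(\Delta+E_s(z'))^{p-1}\ge\lambda(\Delta+E_s(z))^{p-1},$$
and the claim for $z'$ implies the claim for $z$. So we may assume $n\|x_s-z\|\le\tau$.

Next, replace $z$ by a point of least objective value among $z,x_s,\dots,x_t$. This preserves the distance bound and does not decrease $E_s(z)$. We now have
$$V_u(z)\ge0,\qquad n\|x_u-z\|\le2\tau\qquad\text{for all }u\in[s,t].\tag{7}$$

Finally, replace $\Delta$ by $\max_{u\in[s,t]}P(s,u)$, attained at $t^*$, and set $H=\Delta+E_s(z)$. It suffices to prove
$$\Delta H^{p-1}\le96\varphi_{k-1}\tau.$$
This is immediate if $H^p\le\varphi_0\tau$. Otherwise,
$$1\le\eta:=\Lambda B\tau^{1/p}\le H/32.$$

*Step 2: A stretch on which $E_u(z)$ stays large.* By (6) and quietness,
$$E_u(z)\le H+\eta\qquad\text{for all }u\in[s,t].\tag{8}$$
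With (7), this gives $nW_u\le2H$. The first sum in (6) is therefore at most $4H(t-s)/n\le H/16$.

Let $s^*$ be the last time in $[s,t^*]$ with $P(s,s^*)\le7\Delta/8$. Then
$$P(s^*,t^*)\ge\Delta/8.\tag{9}$$
One step increases $P$ by at most $1$, so $P(s,u)\ge7\Delta/8-1$ on $[s^*,t^*]$. Using (6) again,
$$E_u(z)\ge H-\frac\Delta8-1-\frac H{16}-\eta\ge\frac{3H}4\qquad\text{for all }u\in[s^*,t^*].\tag{10}$$

*Step 3: Times with small momentum.* Set $r=H/(32B)$ and $\ell=\lceil\tau/B\rceil$, so that $\ell\le\min\{\tau,B^{k-1}\}$. Call a time $u\in[s^*,t^*)$ *low* if $\|S_u\|_*\le r$.

Let $l_1$ be the first low time, and let $l_{i+1}$ be the first low time that is at least $l_i+\ell$. This produces a possibly empty list $l_1,\dots,l_m$. Put $l_i'=\min\{l_i+\ell,t^*\}$.

The intervals $[l_i,l_i')$ are disjoint and contain every low time. By (2), the steps outside them contribute to $P(s^*,t^*)$ at most
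$$\tau\mu^{-1}r^{1-p}\le\varphi_0\tau H^{1-p}.\tag{11}$$

*Step 4: A nearby comparator.* Fix $i<m$ and let $L_i=l_{i+1}-l_i\ge\ell\ge\tau/B$. Write $M_u=\sum_{w=l_i+1}^u\xi_w$. Summation by parts gives
$$\sum_{u=l_i+1}^{l_{i+1}}\langle\xi_u,x_u-z\rangle=\langle M_{l_{i+1}},x_{l_{i+1}}-z\rangle-\sum_{u=l_i+1}^{l_{i+1}-1}\langle M_u,x_{u+1}-x_u\rangle.$$
By quietness and (7), its absolute value is at most $3\Lambda\tau^{1+1/p}/n$. Since $l_i$ and $l_{i+1}$ are low, Lemma 2 yields
$$\frac n{L_i}\sum_{u=l_i+1}^{l_{i+1}}\big(V_u(z)-W_u\big)\le\frac{4\tau r+3\Lambda\tau^{1+1/p}}{L_i}\le4Br+3\eta.$$

Some $j\in(l_i,l_{i+1}]$ therefore satisfies $n(V_j(z)-W_j)\le4Br+3\eta$. Adding (8) at time $j$ gives
$$2nV_j(z)\le H+4\eta+4Br\le5H/4.$$
Combining this with (10),
$$E_u(x_j)=E_u(z)-nV_j(z)\ge H/8\qquad\text{for all }u\in[s^*,t^*].$$
Moreover, $n\|x_{l_i}-x_j\|\le L_i$ and $l_i'-l_i\le\ell\le L_i$. Applying $(\mathrm A_{k-1})$ with comparator $x_j$ gives
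$$P(l_i,l_i')\le8\varphi_{k-1}L_iH^{1-p}.\tag{12}$$

For the last interval, apply $(\mathrm A_{k-1})$ with comparator $z$. By (7) and (10),
$$P(l_m,l_m')\le3\varphi_{k-1}\tau H^{1-p}.\tag{13}$$

*Step 5: Summation.* Since $\sum_{i<m}L_i\le\tau$, inequalities (9) and (11)–(13) give
$$\Delta/8\le(1+8+3)\,\varphi_{k-1}\tau H^{1-p}.$$
This is $(\mathrm Q_k)$. ∎

### A.3 Choice of the Scales

Take
$$k=\Big\lceil\sqrt{\log T/\log(384J)}\Big\rceil,\qquad B=\lceil T^{1/k}\rceil,$$
so that $B^k\ge T$. Split an arbitrary interval $[s,t]$ of length $\tau$ as in Lemma 3.

On a quiet piece starting at $s'$, use $(\mathrm Q_k)$ with $z=x_{s'}$, for which $E_{s'}(z)=nW_{s'}\ge0$. The piece contributes at most $(96\varphi_{k-1}\tau)^{1/p}$. A single step contributes at most $1$. Hence
$$P(s,t)\le2J(96\varphi_{k-1}\tau)^{1/p}\le512\,\mu^{-3}B(384J)^k\tau^{1/p}.$$
Finally,
$$B(384J)^k\le768J\exp\big(2\sqrt{\log T\log(384J)}\big).$$
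Since $J=\mathcal O(\log T)$, Proposition 3 follows. ∎

## Appendix B: Discussion of the Curvature Assumption

We prove Theorem 2, which shows that Assumption 1(1) cannot be removed. The noise repeatedly draws the method toward a new vertex, and the true gradient is too weak to correct this before the noise moves on.

**Blocks.** Put
$$\tau=T^{2/3},\qquad\delta=\tfrac14T^{-1/3},\qquad M=\lfloor3T^{1/3}\rfloor.$$
Greedily partition the iterations into consecutive blocks, each of which is a single iteration or uses at most $\tau$ samples. Any two consecutive blocks together use more than $\tau$ samples. The number of blocks is therefore at most $2T/\tau+1$, and hence at most $M$. Let $j(t)$ be the index of the block containing iteration $t$.

**The instance.** Write $x=(y,\theta,w)$, and set
$$\mathcal K=\Big\{y\in\mathbb R_+^M:\sum_iy_i\le1\Big\}\times\big[-N^{-1/2},N^{-1/2}\big]^N\times[0,1].$$
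Let
$$f(x)=\sum_{i=1}^M\phi(y_i)+\delta(1-w),\qquad\phi(0)=0,\quad\phi'(a)=\min\{\max\{a,0\},\delta\}.$$
The diameter is at most $\sqrt7$. The objective is convex, has a $1$-Lipschitz gradient, and has minimum $0$ on $\mathcal K$. Also $\|\nabla f\|_2\le\delta\sqrt{M+1}\le1/2$.

The coordinates $\theta$ let a fixed oracle read the iteration number, in the manner of the zero-chain oracles of Arjevani et al. (2023). Let $\iota(x)$ be one plus the index of the last nonzero coordinate of $\theta$, capped at $N$, with $\iota(x)=1$ if $\theta=0$. For $z$ uniform on $[-1,1]$, define
$$g(x,z)=\nabla f(x)+z\,\big(e_{j(\iota(x))},\,e_{\iota(x)},\,0\big).$$
This oracle is unbiased, and $\|g\|_2\le2$.

**The trajectory.** Under least-norm tie-breaking, $v_t$ vanishes in every coordinate in which $d_t$ vanishes.

We claim that $\iota(x_t)=t$ almost surely for all $t\le N$. This holds at $t=1$. If it holds up to time $t$, then the $t$-th $\theta$-coordinate of $d_t$ is almost surely nonzero, because $a_{t,t}\ne0$. All later $\theta$-coordinates of $d_t$ are zero. Since $\omega_t>0$, the claim follows for $t+1$.

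Consequently, the coordinate $y_j$ receives noise only during block $j$. Since $\phi'(0)=0$, this coordinate of the iterates and gradients is zero before that block.

**Each step is wrong with constant probability.** Fix $t$, let $j=j(t)$, and let $I$ be the set of iterations $s\le t$ in block $j$. The $y_j$-coordinate of $d_t$ is $Z+R$, where
$$Z=\sum_{s\in I}a_{s,t}\bar z_s,\qquad R=\sum_{s\in I}a_{s,t}\phi'(y_{s,j}).$$
Here $\bar z_s$ is the average seed at iteration $s$, and $y_{s,j}$ is the $y_j$-coordinate of $x_s$. Set
$$\sigma^2=\mathbb EZ^2=\frac13\sum_{s\in I}\frac{a_{s,t}^2}{m_s}>0.$$

If the block is a single iteration, then $R=0$. Otherwise, Cauchy–Schwarz gives
$$|R|\le\delta\sum_{s\in I}|a_{s,t}|\le\delta\sqrt{3\tau}\,\sigma<\sigma/2.$$
The variable $Z$ is symmetric and satisfies $\mathbb EZ^4\le3\sigma^4$. The Paley–Zygmund inequality therefore gives
$$\mathbb P(Z<-\sigma/2)\ge3/32.$$
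On this event, $d_t$ has a negative $y$-coordinate, so the $y$-coordinates of $v_t$ sum to $1$.

**The final error.** We have $x_{N+1}=\lambda_0x_1+\sum_{t=1}^N\lambda_tv_t$ for deterministic nonnegative weights summing to $1$.

If $\lambda_0\ge1/2$, then the $w$-coordinate of $x_{N+1}$ is at most $1/2$, and
$$f(x_{N+1})\ge\delta/2=T^{-1/3}/8.$$

Otherwise, $\mathbb E\sum_iy_{N+1,i}\ge3/64$. The function $\phi$ is convex and nondecreasing, and $3/(64M)\le\delta$. Jensen's inequality gives
$$\mathbb Ef(x_{N+1})\ge M\phi\Big(\frac3{64M}\Big)=\frac9{8192M}\ge\frac{T^{-1/3}}{3000}.$$
This proves Theorem 2. ∎
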